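# On the optimal row partitioning in a convergence bound for the Kaczmarz algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dai and Schön bounded the convergence rate of the Kaczmarz algorithm (KA) by a product over full-rank blocks of rows, and suggested optimizing over the partition. We determine the worst-case order of this optimum among real $m\times n$ matrices with unit rows and condition number one. Let $m=qn+s$, where $q\ge2$ is fixed, $s\ge0$, and $(s+1)/n$ is below a small constant depending on $q$. Put $\Lambda=n\log(s+2)/(s+1)$. There is always a partition into $q$ blocks whose smallest singular values are all at least $e^{-C_q\Lambda}$. Conversely, for some matrices, *every* block of *every* partition into $q$ blocks of rank $n$ has a singular value at most $e^{-c_q\Lambda}$. For square blocks and a fixed relaxation parameter, the optimized bound can thus be $1-e^{-\Theta(n)}$, while the unpartitioned bound is $1-\Theta(n^{-2})$.

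## I. Problem Statement

Consider a consistent linear system whose matrix $B\in\mathbb R^{m\times n}$ has rank $n$ and unit rows $b_1^T,\dots,b_m^T$. One sweep of the KA with relaxation parameter $0<\lambda<2$ multiplies the error by
$$M_m=(I-\lambda b_mb_m^T)\cdots(I-\lambda b_1b_1^T).$$
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $B^\dagger$ for the pseudo-inverse. Dai and Schön [1] proved that
$$\|M_m\|^2\le\rho_1=1-\frac{\lambda(2-\lambda)}{(2+\lambda^2m^2)\|B^\dagger\|^2}.\tag{1}$$
They also applied their estimate block by block. If the sweep runs through blocks $B_1,\dots,B_q$ of rank $n$, where $B_i$ has $m_i$ rows, then
$$\|M_m\|^2\le\rho_2=\prod_{i=1}^q\left(1-\frac{\lambda(2-\lambda)}{(2+\lambda^2m_i(m_i-1))\|B_i^\dagger\|^2}\right).\tag{2}$$
This is stated in [1] for square blocks, and the argument is the same for taller ones. That paper closes by proposing to choose the partition that minimizes (2).

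We ask what the best partition can guarantee when $B$ itself is perfectly conditioned. Let $\mathcal F_{m,n}$ be the set of real $m\times n$ matrices with unit rows and $B^TB=\frac mnI$, that is, the unit norm tight frames. Write
$$m=qn+s,\qquad 0\le s<n,\qquad \Lambda=\frac{n\log(s+2)}{s+1}.$$
A partition of the rows is called *admissible* if it has exactly $q$ blocks, each of rank $n$. The rows may be reordered freely.

Every $B\in\mathcal F_{m,n}$ has an admissible partition [2], but the proof is combinatorial and does not control $\|B_i^\dagger\|$. For $s=0$, the examples in [3], [4] rule out a bound independent of $n$. The estimate in [4] forces one block with $\|B_i^\dagger\|$ at least of order $\sqrt n$. Dimension-free bounds follow from the solution of the Kadison–Singer problem [5], [6], but they require considerably more than $qn$ rows.

We show that, for fixed $q\ge2$ and $(s+1)/n$ small, the worst-case size of $\log\|B_i^\dagger\|$ under the best admissible partition is of order $\Lambda$. The lower bound holds for all blocks simultaneously, so it also determines the worst case of (2).

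Section II contains the results and their proofs. Section III relates them to earlier work, and Section IV lists what remains open.

## II. The new partitioning results

### A. A partition that is always available

The upper bound needs only the leverage scores $\ell_j=b_j^T(B^TB)^{-1}b_j$, so we state it for general matrices.

**Theorem 1.** *Let $B\in\mathbb R^{m\times n}$ have rank $n$, and let $q\ge2$ be an integer. Assume one of the following.*

*(a) $\ell_j=1/q$ for all $j$. In this case put $h=m$.*

*(b) $\ell_j\le(1-\varepsilon)/q$ for all $j$, where $1/m\le\varepsilon<1$. In this case put $h=\varepsilon^{-1}(3+\log(\varepsilon m))$.*

*Then $B$ has $q$ disjoint invertible $n\times n$ blocks with*
$$\|B_i^{-1}\|^2\le3m^2e^h\|B^\dagger\|^2,\qquad i=1,\dots,q.$$

A real polynomial is *stable* if it does not vanish when all its variables lie in the open upper half-plane. We use three known facts.

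* **(F1)** If $v_1,\dots,v_m$ span $\mathbb R^n$, then $\det(\sum_jy_jv_jv_j^T)$ is stable. Stability is preserved by products and by the operators $1+\partial/\partial y_j$. Fixing a variable at a real value gives a stable polynomial or zero [5], [7].
* **(F2)** Let $p$ be stable and homogeneous of degree $m$ in $m$ variables, with nonnegative coefficients. Its coefficient of $y_1\cdots y_m$ is at least $\frac{m!}{m^m}\inf_{y>0}p(y)/(y_1\cdots y_m)$ (Gurvits [8]).
* **(F3)** A finite family of vectors in $\mathbb R^n$ contains $q$ disjoint bases if and only if every subspace $U$ omits at least $q(n-\dim U)$ of its members (Edmonds [9]).

**Proof.** Let $V=B(B^TB)^{-1/2}$, with rows $v_j^T$. Then $V^TV=I$ and $\|v_j\|^2=\ell_j$. For a set $S$ of $n$ independent rows, $\|B_S^{-1}\|\le\|V_S^{-1}\|\,\|B^\dagger\|$.

Draw $n$-element sets $S_1,\dots,S_q$ independently, with $\mathbb P(S_i=S)=\det(V_S)^2$. Let $X_j$ count the sets containing $j$. By the Cauchy–Binet formula,
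$$p(y):=\mathbb E\prod_jy_j^{X_j}=\det\Big(\sum_jy_jv_jv_j^T\Big)^q,\qquad\mathbb EX_j=q\ell_j.$$
Let $\mathcal D$ be the event that all $X_j\le1$. Let $\mathcal D_k$ be the event that $X_k\le2$ and $X_j\le1$ for $j\ne k$.

*Step 1: reduction.* Cramer's rule gives
$$\|V_S^{-1}\|_F^2=\|VV_S^{-1}\|_F^2=\sum_{j\in S}\ \sum_{k\notin S\setminus\{j\}}\frac{\det(V_{(S\setminus\{j\})\cup\{k\}})^2}{\det(V_S)^2}.$$
Replacing $j$ by $k$ in $S_i$ turns an outcome in $\mathcal D$ into an outcome in $\mathcal D_k$. Given $k$ and the new outcome, there are at most two choices of $i$ and at most $m$ choices of $j$. Hence
$$\mathbb E\Big[\mathbf 1_{\mathcal D}\sum_i\|V_{S_i}^{-1}\|_F^2\Big]\le2m\sum_k\mathbb P(\mathcal D_k).\tag{3}$$

In case (a) we have $m=qn$, and $p(y)\ge\prod_jy_j$ for $y>0$ by Jensen's inequality. So (F2) gives $\mathbb P(\mathcal D)\ge e^{-m}$, and (3) proves the theorem. From now on assume (b).

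Let $P$ be the orthogonal projection onto $U^\perp$, where $U$ is a proper subspace. Since $n-\dim U=\sum_j\|Pv_j\|^2$, the subspace $U$ omits strictly more than $q(n-\dim U)$ rows. By (F3), $q$ disjoint bases remain after any one row is deleted. Therefore
$$a_k:=\mathbb P(X_k=0\mid\mathcal D)>0\quad\text{for all }k.\tag{4}$$

Restricting to $X_j\le1$ acts on $p$ by applying $1+\partial/\partial y_j$ and then setting $y_j=0$. By (F1), the generating polynomials used below are all stable. A univariate stable polynomial $f(y)=\sum_lf_ly^l$ with nonnegative coefficients and $f_0>0$ has the form $f_0\prod_l(1+\zeta_ly)$ with $\zeta_l>0$. Consequently
$$f_2\le\frac{f_1^2}{2f_0},\qquad f(y)\le f_0e^{yf_1/f_0}\quad(y\ge0).\tag{5}$$
Apply the first inequality to $f(y)=\mathbb E[y^{X_k};\,X_j\le1\text{ for }j\ne k]$. This gives
$$\frac{\mathbb P(\mathcal D_k)}{\mathbb P(\mathcal D)}=1+\frac{f_2}{f_0+f_1}\le\frac3{2a_k}.$$
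By (3), it now suffices to prove that $a_k\ge e^{-h}$ for all $k$.

*Step 2: replacing constraints by weights.* For a set $\mathcal A$ of indices and positive weights $y_j$, $j\notin\mathcal A$, define
$$W_{\mathcal A}=\mathbf 1\{X_j\le1\text{ for }j\in\mathcal A\}\prod_{j\notin\mathcal A}y_j^{X_j},\qquad a_k(\mathcal A)=\frac{\mathbb E[W_{\mathcal A};X_k=0]}{\mathbb EW_{\mathcal A}}.$$
By (4), $0<a_k(\mathcal A)\le1$.

Start with $\mathcal A_1=\{1,\dots,m\}$. At step $t$, choose $k\in\mathcal A_t$ maximizing $a_k(\mathcal A_t)$ and relabel it as $t$. Then set
$$y_t=a_t(\mathcal A_t),\qquad\mathcal A_{t+1}=\{t+1,\dots,m\}.$$
Writing $Z_t=\mathbb EW_{\mathcal A_t}$, we claim that
$$Z_{t+1}\le e\,y_tZ_t,\qquad a_k(\mathcal A_{t+1})\le a_k(\mathcal A_t)\quad(k>t).\tag{6}$$

Let $f(y)$ be the expectation of $W_{\mathcal A_t}$ with the constraint on $X_t$ replaced by the weight $y^{X_t}$. Then $Z_t=f_0+f_1$, $y_t=f_0/Z_t$ and $Z_{t+1}=f(y_t)$. The first claim follows from (5).

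For the second claim, replace the constraint on $X_k$ as well, by the weight $z^{X_k}$. This gives a stable polynomial $g(y,z)=\sum_lg_l(y)z^l$ with $f=g_0+g_1$ and $g_0\not\equiv0$. Suppose $\operatorname{Im}y>0$. Then $g_0(y)\ne0$, and the zeros of $g(y,\cdot)$ lie in the closed lower half-plane. Its logarithmic derivative at $z=0$ therefore satisfies $\operatorname{Im}(g_1(y)/g_0(y))\le0$.

It follows that the real rational function $r=g_0/f$ has nonnegative imaginary part in the upper half-plane. Such a function is an affine function plus terms $-c/(y-y_*)$ with $c>0$. Its poles $y_*$ are zeros of $f$, hence negative, so $r$ is concave on $[0,\infty)$. Thus
$$a_k(\mathcal A_{t+1})=r(y_t)\le r(0)+y_tr'(0)=\frac{g_0(0)+g_0'(0)}{f_0+f_1}=a_k(\mathcal A_t),$$
which proves (6).

By (6), $y_1\ge\dots\ge y_m$ and $a_k\ge y_m$ for every $k$. Also $\sum_ka_k=m-qn\ge\varepsilon m$, so $y_1\ge\varepsilon$.

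*Step 3: the weights cannot decrease quickly.* Put
$$y^{(t)}=(y_1,\dots,y_{t-1},y_t,\dots,y_t),\qquad Q_t=\frac{p(y^{(t)})}{\prod_jy_j^{(t)}}.$$
By (6), $p(y^{(m)})=Z_{m+1}\le e^{m-t+1}Z_t\prod_{k\ge t}y_k$. Since $y_t\le1$, we also have $p(y^{(t)})\ge y_t^{m-t+1}Z_t$. Hence
$$Q_m\le e^{m-t+1}Q_t.\tag{7}$$

Let $\mathbb E_t$ denote expectation under the law proportional to $\prod_j(y^{(t)}_j)^{X_j}\,d\mathbb P$. As $y_t$ is the smallest coordinate of $y^{(t)}$, for $k>t$ we have
$$\mathbb E_tX_k=q\,y_t\,v_k^T\Big(\sum_jy_j^{(t)}v_jv_j^T\Big)^{-1}v_k\le q\ell_k\le1-\varepsilon.$$
For $1\le j<m$ and $t=m-j$, define
$$\gamma_j=\log\frac{y_t}{y_{t+1}},\qquad d_j=\log\frac{Q_{t+1}}{Q_t},\qquad\Delta=\sum_{k>t}(1-X_k).$$
Then $e^{d_j}=\mathbb E_te^{\gamma_j\Delta}$ and $\mathbb E_t\Delta\ge\varepsilon j$. Jensen's inequality gives $\gamma_j\le d_j/(\varepsilon j)$.

Since $\Delta$ is an integer, convexity also gives $e^{\gamma_j\Delta}\ge1+\Delta(e^{\gamma_j}-1)$. When $\varepsilon j\le1$, this yields $e^{d_j}\ge\varepsilon j\,e^{\gamma_j}$. With $\omega_j=\min\{1,1/(\varepsilon j)\}$, the two estimates combine to
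$$\log\frac{y_1}{y_m}=\sum_{j<m}\gamma_j\le\sum_{j<m}\omega_jd_j+\sum_{j\le1/\varepsilon}\log\frac1{\varepsilon j}.$$
The last sum is at most $\int_0^{1/\varepsilon}\log\frac1{\varepsilon x}\,dx=1/\varepsilon$. By (7), $d_1+\dots+d_k\le k+1$ for all $k<m$. The $\omega_j$ are nonincreasing, so summation by parts gives
$$\sum_{j<m}\omega_jd_j\le1+\sum_{j<m}\omega_j\le1+\frac{1+\log(\varepsilon m)}\varepsilon.$$
Finally, $\log(1/y_1)\le\log(1/\varepsilon)\le1/\varepsilon-1$. Adding these bounds gives $\log(1/y_m)\le h$. ∎

**Remark 1.** Averaging $\|V_S^{-1}\|_F^2$ with determinant weights is the volume sampling method; see [10]. The second inequality in (5) is in the spirit of [8], and the concavity of $r$ is a version of the barrier convexity in [5]. The additional ingredient is the adaptive choice of weights. It makes the loss in (7) depend on the number of remaining constraints instead of on $m$.

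### B. A chain that amplifies in every block

A *Parseval frame* of a Euclidean space is a finite family of vectors $f$ with $\sum_f\langle f,x\rangle^2=\|x\|^2$ for all $x$. We identify vectors with linear functionals when convenient.

The bad matrix will be assembled from small Parseval frames. Some of their members are called *rows* and will become rows of the matrix. The others are called *ports* and serve to connect the pieces. The *value* of $x$ at a port $f$ is $\langle f,x\rangle/\|f\|$. A partition into $q$ blocks is viewed as a colouring of the rows.

In the basic piece, the equations of each colour form an unstable time-varying linear system.

**Lemma 1.** *Let $q\ge2$, and let $\phi>0$ be sufficiently small in terms of $q$. There are $J\in\mathbb N$ and $\kappa>0$, depending only on $q$ and $\phi$, with the following property. Suppose that $L\ge1$ is an integer, $\varepsilon\ge0$, and*
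$$\phi_{\rm out}\ge\phi/2,\qquad\phi_{\rm in}:=\phi_{\rm out}+L\varepsilon\le(q+1)\phi.$$
*Then there is a Parseval frame of $\mathbb R^{L+1}$, called a chain, consisting of*

* *$qL$ rows of squared norm $(1-\varepsilon)/q$,*
* *an input port of squared norm $1-1/q+\phi_{\rm in}$,*
* *an output port of squared norm $1/q-\phi_{\rm out}$,*

*such that every $q$-colouring of the rows satisfies at least one of the following.*

*(i) Some nonzero vector with input value $0$ is orthogonal to all rows of one colour.*

*(ii) For each colour, some vector orthogonal to all its rows has input value $1$ and output value at least $\Gamma:=\kappa2^{L/J}$.*

**Proof.** Define $\delta>0$ by $\frac{q-1}{q^2}\delta^2=(q+1)\phi$. We may assume $\delta\le1/6$. Choose $J$ with $H_J:=\sum_{j\le J}1/j\ge4\delta^{-4}$, and put $\nu_j=2/(jH_J)$ for $1\le j\le J$. Then
$$\sum_j\nu_j=2,\qquad\sum_jj\nu_j^2\le\delta^4.\tag{8}$$

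Index the coordinates by $0,\dots,L$. Let $K$ have entries $K_{kl}=\nu_{k-l}$ for $1\le k-l\le J$, and zeros elsewhere. Let $E$ be upper bidiagonal, with
$$E_{kk}=\xi_k\in[-1,1],\qquad E_{k,k+1}=-\tau_k,\quad\tau_k\in[0,2].$$
These parameters are chosen below. Set
$$U=I-K,\qquad T=I+\delta E,\qquad G=(q-1)U^TU+T^TT,$$
and let $u_k^T$ and $t_k^T$ be the rows of $U$ and $T$. Since $\|K\|\le2$ and $\|E\|\le3$, we have $\|U\|\le3$, $\|T\|\le2$ and $G\succeq I/4$.

The chain is the image under $G^{-1/2}$ of the following family, and is therefore a Parseval frame. The input port is $\sqrt{q-1}\,u_0=\sqrt{q-1}\,e_0$. The output port is $t_L=(1+\delta\xi_L)e_L$. For $1\le k\le L$, the $k$-th *group* of rows consists of $t_{k-1}$ and $q-1$ copies of $u_k$.

*The norms.* Put
$$\alpha_k=u_k^TG^{-1}u_k,\qquad\beta_k=t_k^TG^{-1}t_k,\qquad F_k=\sum_{l=0}^k\big((q-1)\alpha_l+\beta_l-1\big).$$
It suffices to solve
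$$\begin{aligned}
&\alpha_0=\frac1q+\frac{\phi_{\rm in}}{q-1},\qquad\alpha_k=\frac{1-\varepsilon}q\quad(1\le k\le L),\\
&F_k=\phi_{\rm in}-\frac\varepsilon q-k\varepsilon\quad(0\le k<L).
\end{aligned}\tag{9}$$
Indeed, (9) gives $\beta_k=(1-\varepsilon)/q$ for $k<L$. The squared norms sum to $L+1$, so it also gives $\beta_L=1/q-\phi_{\rm out}$.

In the following estimates, $O(\cdot)$ depends only on $q$. By (8), each row and column of $K$ has norm at most $\delta^2$. Thus $R=G-qI$ satisfies $\|Re_k-\delta(E+E^T)e_k\|=O(\delta^2)$. The identity
$$G^{-1}=q^{-1}I-q^{-2}R+q^{-2}RG^{-1}R$$
shows that
$$(G^{-1})_{kl}=q^{-1}I_{kl}-q^{-2}\delta(E+E^T)_{kl}+O(\delta^2).\tag{10}$$
In particular,
$$\alpha_k=1/q-2\delta\xi_k/q^2+O(\delta^2).\tag{11}$$

For $k<L$, let $\Pi$ project onto the coordinates $0,\dots,k$, and write $[\Pi,Y]=\Pi Y-Y\Pi$. Using $k+1=\operatorname{tr}(\Pi G^{-1}G)$, we get
$$F_k=(q-1)\operatorname{tr}\big([\Pi,U]G^{-1}U^T\big)+\operatorname{tr}\big([\Pi,T]G^{-1}T^T\big).$$
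Here $\|[\Pi,U]\|_F\le\delta^2$ by (8), and $[\Pi,T]=-\delta\tau_ke_ke_{k+1}^T$.

The product rule for commutators, together with $[\Pi,G^{-1}]=-G^{-1}[\Pi,G]G^{-1}$, gives $\|[\Pi,G^{-1}U^T]\|_F=O(\delta)$. The matrix $[\Pi,U]$ is block off-diagonal, so the first trace involves only the off-diagonal blocks of $G^{-1}U^T$. By the Cauchy–Schwarz inequality it is $O(\delta^3)$. The second trace equals $-\delta\tau_k\,e_{k+1}^TG^{-1}t_k$. Evaluating it by (10) gives
$$F_k=\frac{q-1}{q^2}\delta^2\tau_k^2+O(\delta^3)=(q+1)\phi\,\tau_k^2+O(\delta^3).\tag{12}$$

In (9), the targets for $\alpha_k$ are $1/q+O(\delta^2)$, and the targets for $F_k$ lie in $[\phi/2,(q+1)\phi]$. Let $\delta$ be small. By (11), the error in the equation for $\alpha_k$ has strictly opposite signs on the faces $\xi_k=\pm1$. By (12), the same holds for $F_k$ on the faces $\tau_k=0$ and $\tau_k=2$.

The Poincaré–Miranda theorem [11] states that a continuous map from a $d$-dimensional box to $\mathbb R^d$ has a zero if each component has opposite signs on the corresponding pair of faces. Hence (9) has a solution, and it has all $\tau_k>0$.

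*The colourings.* Write vectors as $x=G^{1/2}z$, so that the rows act on $z$ as $u_k^T$ and $t_k^T$. Suppose that (i) fails, and delete coordinate $0$. The rows of each colour then span $\mathbb R^L$. There are $qL$ rows in total, so each colour is a basis.

The first $k$ groups contain $qk$ rows, all supported on the coordinates $1,\dots,k$. Each colour therefore has exactly $k$ of them. It follows that each colour has exactly one row in every group.

Restore coordinate $0$, fix a colour, and set $z_0=1$. For each $k\ge1$, the equation of this colour in group $k$ is one of
$$z_k=\sum_{j=1}^{\min(k,J)}\nu_jz_{k-j},\qquad z_k=\frac{1+\delta\xi_{k-1}}{\delta\tau_{k-1}}\,z_{k-1}.$$
All $z_k$ are positive, and the last fraction is at least $2$. In either case, $z_k\ge\nu_J$ for $k<J$, and $z_k\ge2\min_{1\le j\le J}z_{k-j}$ for $k\ge J$. Hence $z_L\ge\nu_J2^{\lfloor L/J\rfloor}$.

The ratio of the output value to the input value is $(1+\delta\xi_L)\sqrt{\alpha_0/\beta_L}\,z_L\ge z_L/2$. So (ii) holds with $\kappa=\nu_J/4$. ∎

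**Remark 2.** The weights in (8) come from the classical fact that the Sobolev space $H^{1/2}$ of the circle contains unbounded functions. They are large enough to make the recursion unstable, yet they barely change the leverage scores.

### C. A matrix for which no admissible partition has a good block

**Theorem 2.** *For every $q\ge2$ there are $c_q>0$ and $\eta_q\in(0,1)$ with the following property. If $m=qn+s$, $s\ge0$ and $s+1\le\eta_qn$, then some $B\in\mathcal F_{m,n}$ satisfies*
$$\|B_i^\dagger\|\ge e^{c_q\Lambda},\qquad i=1,\dots,q,$$
*for every admissible partition.*

**Proof.** Fix an integer $w$, depending only on $q$, so large that
$$\phi=\frac1{q(qw+1)}$$
is small enough for Lemma 1 and for Step 2 below. Put $\varepsilon=s/m$, so that $(1-\varepsilon)/q=n/m$.

We will use twice that the rows of any matrix can be given equal norms by multiplying it on the left by an orthogonal matrix. To see this, rotate a row whose squared norm is above average against one below average until one of them is average, and repeat.

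*Step 1: gluing.* Take two Parseval frames and one port of each, with squared norms summing to $1$. Consider the pairs $(x_1,x_2)$ that have the same value $t$ at the two ports, with the Euclidean norm
$$\|(x_1,x_2)\|^2=\|x_1\|^2+\|x_2\|^2-t^2.$$
After the two ports are deleted, the remaining members form a Parseval frame of functionals on this space.

The norm of a pair is at least that of either component. Moreover, each $x_1$ or $x_2$ extends to a pair of the same norm, by taking the other component parallel to its port. Hence all remaining members keep their norms. This operation is a metric form of the 2-sum of matroids.

*Step 2: junctions.* The *root* is a Parseval frame of $\mathbb R^{(q-1)w+1}$ with $qw+1$ ports of equal squared norm, which is $1-1/q+\phi$. Counting dimensions gives:

**(R)** For any $w+1$ root ports, there is a unit vector with value $0$ at all other root ports. The sum of its squared values is at most $2$.

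Next, let $0<\phi_{\rm in}\le(q+1)\phi$, and put
$$p_0=1-\frac1q+\phi_{\rm in},\qquad p_1=\frac1q-\frac{\phi_{\rm in}}{q+1}.$$
Then $p_0+(q+1)p_1=2$, and $q-1\le p_0/p_1\le q$ for small $\phi$. Choose $\theta\in(0,\pi/(q+1))$ with
$$\frac{\sin((q+1)\theta)}{\sin\theta}=\frac{p_0}{p_1}.$$
Such $\theta$ exists, and it is bounded away from $0$ in terms of $q$.

In $\mathbb R^2$, let $f_0$ have squared norm $p_0$ and angle $\pi/2$. For $1\le k\le q+1$, let $f_k$ have squared norm $p_1$ and angle $(k-1-q/2)\theta$. By the choice of $\theta$, $\sum_kf_kf_k^T=I$.

A *junction* is the space $\{x\in\mathbb R^{q+2}:\sum_kx_kf_k=0\}$, with the coordinate functionals as ports. These form a Parseval frame. The *upper* port $x_0$ has squared norm $1-p_0$, and the $q+1$ *lower* ports have squared norm $1-p_1$. The lines spanned by $f_1,\dots,f_{q+1}$ are uniformly separated, so there is $C_0=C_0(q)\ge1$ such that:

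**(J)** For any two lower ports, there is a vector with upper value $1$ and value $0$ at all other lower ports. Its two remaining values have Euclidean norm at most $C_0$.

*Step 3: the tree.* Put
$$\bar s=\max\{s,(q+1)^2\},\qquad L=\lfloor q\phi m/\bar s\rfloor,\qquad D=\lfloor\log_{q+1}\bar s\rfloor-1\ge1.$$
Taking $\eta_q$ small makes $L$ exceed any prescribed constant depending on $q$. In particular $L\ge q\phi m/(2\bar s)$. Also $D\ge\frac13\log_{q+1}\bar s$, so
$$LD\ge c'_q\Lambda\quad\text{for some }c_q'>0.\tag{13}$$

We build $D$ levels of chains, each of length $L$. To each root port, glue the output port of a chain of level $1$. For each chain of level $d<D$, glue its input port to the upper port of a junction. To the lower ports of that junction, glue the output ports of $q+1$ chains of level $d+1$, its *children*.

The squared norms of glued ports sum to $1$ if
$$\phi_{\rm out}^{(1)}=\phi,\qquad\phi_{\rm in}^{(d)}=\phi_{\rm out}^{(d)}+L\varepsilon,\qquad\phi_{\rm out}^{(d+1)}=\frac{\phi_{\rm in}^{(d)}}{q+1}.$$
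We always have $L\varepsilon\le q\phi$. If $D>1$, then $\bar s=s$, and so $L\varepsilon\ge q\phi/2$. By induction, $\phi_{\rm out}^{(d)}\in[\phi/2,\phi]$ and $\phi^{(d)}_{\rm in}\le(q+1)\phi$ for $d\le D$. Thus Lemma 1 supplies all the chains.

Let $\mathcal H$ be the glued space. Its elements consist of one vector for each piece, with matching values at glued ports. The only ports left are the input ports of level $D$, which we call *leaves*. Write $\operatorname{leaf}(x)$ for the Euclidean norm of the leaf values of $x$.

The number $m_0$ of rows in the tree satisfies
$$m_0\le(qw+1)(q+1)^DL\le(q+1)^Dm/\bar s\le m/(q+1)\le n.$$
The dimension of $\mathcal H$ is the sum of the squared norms of all rows and leaves. There are at most $m_0/q$ leaves, so $\dim\mathcal H\le2m_0/q\le n$.

*Step 4: completing the matrix.* Embed $\mathcal H$ isometrically in $\mathbb R^n$, and collect the rows of the tree in $V_0\in\mathbb R^{m_0\times n}$. The matrix $I-V_0^TV_0$ is positive semidefinite, with trace $(m-m_0)n/m$. Since $m-m_0\ge n$, it equals $V_1^TV_1$ for some $V_1$ with $m-m_0$ rows. Equalize the row norms of $V_1$. Then
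$$B=\sqrt{\frac mn}\begin{pmatrix}V_0\\V_1\end{pmatrix}\in\mathcal F_{m,n}.$$

Fix an admissible partition. Call $x\in\mathcal H$ *$i$-null* if it is annihilated by all tree rows of colour $i$. For such $x$, the Parseval identity gives
$$\|B_ix\|^2\le\frac mn\|V_1x\|^2=\frac mn\big(\|x\|^2-\|V_0x\|^2\big)\le(q+1)\operatorname{leaf}(x)^2.\tag{14}$$

*Step 5: propagation through the tree.* We use the same terminology on the subtree formed by a chain and everything below it. A colour $i$ is *free* at a chain if its subtree carries an $i$-null vector with output value $1$ and all leaf values $0$.

An $i$-null vector on a subtree with output value $0$ and all leaf values $0$ must vanish. Otherwise its extension by zero would lie in $\ker B_i$ by (14), contradicting admissibility.

**Claim.** Fix a colour $i$ and a chain whose subtree has $d$ levels. If no colour other than $i$ is free at this chain, then the subtree carries an $i$-null vector $x$ with output value $1$ and $\operatorname{leaf}(x)\le(C_0/\Gamma)^d$.

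We use induction on $d$. If $i$ is free there is nothing to prove, so assume that no colour is free. Then alternative (i) of Lemma 1 cannot occur. Indeed, its vector extends by zero to the subtree and has nonzero output value by the preceding paragraph, so some colour would be free. Hence (ii) holds, which settles the case $d=1$.

Let $d>1$. No colour is free at two children, since (J) and (ii) would then make it free at the parent. So at most $q-1$ of the $q+1$ children have a free colour other than $i$, and the induction hypothesis applies to two children. Combine their vectors by (J), using zero on the other children, and continue through the parent chain by (ii). Rescale to output value $1$. The two children have disjoint sets of leaves, so the leaf norm is at most $(C_0/\Gamma)(C_0/\Gamma)^{d-1}$. This proves the claim.

By (R), (14) and admissibility, no colour is free at $w+1$ chains of level $1$. Fix any colour $i$. At most $(q-1)w$ of the $qw+1$ chains of level $1$ have a free colour other than $i$. The claim therefore applies to $w+1$ of them. Combining their vectors by (R) gives an $i$-null $x\in\mathcal H$ with
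$$\|x\|\ge1,\qquad\operatorname{leaf}(x)^2\le2(C_0/\Gamma)^{2D}.$$
By (14),
$$\|B_i^\dagger\|\ge\frac{(\kappa2^{L/J}/C_0)^D}{\sqrt{2(q+1)}}\ge2^{LD/(2J)},$$
provided $L$ is large enough in terms of $q$. Together with (13), this proves the theorem. ∎

The two theorems determine the worst case of the optimized bound. Let $\rho_2^\star(B)$ be the minimum of $\rho_2$ over all admissible partitions.

**Corollary 1.** *Let $q\ge2$ and $m=qn+s$, with $s\ge0$ and $s+1\le\eta_qn$. There is $C_q=O(q)$ such that every $B\in\mathcal F_{m,n}$ has an admissible partition with all $\|B_i^\dagger\|\le e^{C_q\Lambda}$. Moreover, for every $0<\lambda<2$,*
$$\frac{e^{-2C_q\Lambda}}{4m^2}\ \le\ \inf_{B\in\mathcal F_{m,n}}\frac{1-\rho_2^\star(B)}{\lambda(2-\lambda)}\ \le\ \frac q2\,e^{-2c_q\Lambda}.\tag{15}$$

**Proof.** All leverage scores equal $n/m$. Apply Theorem 1(a) if $s=0$, and Theorem 1(b) with $\varepsilon=s/m$ otherwise. In both cases $h=O(q\Lambda)$. Also $\Lambda\ge\log(n+1)$, since $\log(1+x)/x$ is decreasing, so the factor $3m^2$ can be absorbed. Append the $s$ unused rows to any block. This does not decrease its smallest singular value, and the first statement follows.

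Write the factors in (2) as $1-\mu_i$, where $0<\mu_i\le1$. Then $\max_i\mu_i\le1-\rho_2\le\sum_i\mu_i$. Since $2\le2+\lambda^2m_i(m_i-1)\le4m^2$, the first statement and Theorem 2 give (15). ∎

## III. Discussion

### A. Comparison with the unpartitioned bound

Fix $q$ and $\lambda$, and let $m=qn$, so that the blocks are square as in [1]. On $\mathcal F_{m,n}$, (1) gives $1-\rho_1=\Theta(n^{-2})$. By (15), the worst-case value of $1-\rho_2^\star$ is $e^{-\Theta(n)}$. Partitioning improved the bound in the random experiment of [1]. In general, however, it can make the bound exponentially weaker, even with the best partition and the best row order.

A sharper estimate for each block would not help. Let $N_i$ be the product of the relaxed projections in block $i$. Telescoping the product gives $\|N_ix-x\|\le2\sqrt m\,\|B_ix\|$. For the matrix of Theorem 2 it follows that
$$\|N_i\|\ge1-2\sqrt m\,e^{-c_q\Lambda},\qquad i=1,\dots,q.$$
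The loss thus occurs in the step $\|M_m\|\le\prod_i\|N_i\|$. Estimates for the complete sweep, such as (1) and those in [12], are unaffected.

### B. Comparison with results on frame partitions

For $s=0$, the closest earlier construction known to us is that of Casazza, Fickus, Mixon and Tremain [4]. Its estimate forces one block with $\|B_i^{-1}\|$ at least of order $\sqrt n$. Theorem 2 forces all blocks to have $\|B_i^{-1}\|\ge e^{cn}$, and Theorem 1 shows that the exponent cannot grow faster than $n$. A related exponential effect is known for edge probabilities of random perfect matchings in regular bipartite graphs [13].

For $s>0$, the results show how spare rows repair the conditioning. If $s=\lfloor\eta n\rfloor$ with $0<\eta<\eta_q$ fixed and $n\to\infty$, the worst-case value of $\|B_i^\dagger\|$ is $n^{\Theta(1/\eta)}$, with constants depending only on $q$. In contrast, for two blocks and a fixed ratio $m/n>4$, Bownik, Casazza, Marcus and Speegle [6] obtain a bound independent of $n$.

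### C. Comparison with selecting a single block

Every $B\in\mathcal F_{m,n}$ contains a square block $B_S$ with $\|B_S^{-1}\|\le n$. Indeed, if $|\det B_S|$ is maximal, all entries of $BB_S^{-1}$ are at most $1$ in modulus. For the matrix of Theorem 2 with $s=0$ and $n$ large, removing any such block leaves rows that cannot be split into $q-1$ invertible blocks.

This argument relies on exact linear dependencies. A weaker conclusion survives perturbation: for any matrix within spectral distance $e^{-c_q\Lambda}$ of the matrix of Theorem 2, every partition into $q$ blocks has at least one block $B_i$ with $\min_{\|x\|=1}\|B_ix\|\le2e^{-c_q\Lambda}$.

## IV. Summary

Consider unit norm tight frames with $qn+s$ rows, where $q\ge2$ is fixed and $(s+1)/n$ is small. The best partition into $q$ blocks of full rank has worst-case $\log\|B_i^\dagger\|$ of order $n\log(s+2)/(s+1)$. The order is the same for the best block and for the worst one, and it governs the optimized bound of [1].

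Two questions remain. First, the constants $c_q$ and $\eta_q$ produced by the proof are extremely small, and we have not determined the correct dependence on $q$. Second, Theorem 1 is an existence result, and we do not know whether a partition of this quality can be found in polynomial time.
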